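# The limits of pooled covariance shrinkage when the groups are much smaller than the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**
Hu et al. (2021) shrink each of $G$ sample covariance matrices towards the pooled one. They show that the best amount of shrinkage can be learned as $G\to\infty$ if each group has $n>p+3$ degrees of freedom in dimension $p$. We determine how much of this survives for Gaussian groups that are much smaller than the dimension. For fixed $n$, two spectral distributions on an interval $[1,\kappa]$ are large-$p$ limits of priors that give *exactly* the same law to the data if and only if their first $n$ moments agree. For fixed $n$ and large $p$, one data law can be compatible with an optimal shrinkage parameter near 0 and with one near 1, under either the Stein or the quadratic loss. Under the Stein loss, we then compare all estimators with the best nonnegative combination of the sample and pooled matrices. For eigenvalues in $[1,\kappa]$, $\kappa=O(n^2)$, $n\log p=o(p)$ and unlimited groups, we find the exact asymptotic minimax regret per dimension. For $\kappa\ge2$ it vanishes if and only if $n/\sqrt\kappa\to\infty$. For fixed $n$ and $\kappa$ and $G\gg p$, it is a step function of $\log G/\log p$ that stops decreasing once $G\gg p^{n-2}$.

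**Keywords** Chebyshev polynomials · Covariance matrices · Identifiability · Minimax regret · Shrinkage parameter · Stein loss function

## 1 Introduction

Covariance matrices often have to be estimated for many groups at once, each with few observations. In gene expression studies, for instance, the variables usually far outnumber the samples of any one tissue. Pooling is the standard remedy, and one hopes that a large number of groups will make up for their small size.

Partial pooling goes back at least to Friedman (1989). Hu et al. (2021) gave it a decision-theoretic treatment. For independent Wishart matrices $S_g\sim W_p(\Sigma_g,n)$, $g=1,\dots,G$, they studied

$$\widehat\Sigma_g=\alpha\frac{S_g}{n}+(1-\alpha)\widehat\Sigma_{\rm pool},\qquad \widehat\Sigma_{\rm pool}=\frac1{nG}\sum_{g=1}^GS_g,\qquad 0\le\alpha\le1. \tag{1}$$

Their Theorems 5 and 10 take the $\Sigma_g$ to be independent draws from a prior. Under moment conditions and $n>p+3$, they estimate the optimal $\alpha$ consistently as $G\to\infty$, for the Stein and quadratic losses. Pooling methods that allow $p>n$ were developed by Raninen and Ollila (2021) and Raninen et al. (2022). These use the Frobenius loss, whose optimal weights do not involve $\Sigma_g^{-1}$. Ledoit and Wolf (2018) treat the Stein loss for a single matrix, with $p$ proportional to $n$ and the spectrum in a fixed interval.

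In this paper we show that, when $n$ is much smaller than $p$, more groups cannot replace larger groups, and we compute the resulting loss exactly. Suppose that all eigenvalues lie in $[1,\kappa]$, and put

$$r_k(\kappa)=\coth^2\big\{(k+1)\operatorname{artanh}(\kappa^{-1/2})\big\},\qquad \psi(r)=\frac{\log r}{r-1}-\log\frac{\log r}{r-1}-1. \tag{2}$$

The function $\psi$ is the logarithm of the ratio of Specht (1960). Consider the oracle that chooses the two weights in (1) freely among nonnegative numbers. If $n\log p=o(p)$ and $\kappa=O(n^2)$, the minimax Stein regret per dimension against this oracle is $\psi(r_n(\kappa))+o(1)$ as $G\to\infty$. For the original oracle, whose weights sum to one, we determine the regret to within an additive constant 1.

The main step is a construction of two priors with different limiting spectra and identical data laws. The result resembles the fact that a binomial mixture determines only finitely many moments of its prior (Robbins 1956). Here, however, the likelihood depends on the whole spectrum, even when $n=1$. Vandermeulen and Scott (2015) study identifiability of finite mixtures from grouped samples. The closest work on infinite mixtures is Le et al. (2026). They obtain non-identifiability from differential or shift relations of the kernel, by a small perturbation of the prior. We iterate a shift relation of order $p$ times, which moves the entire spectrum.

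Several other ingredients are known. Unbiased estimation of matrix powers by products of inner products is used by Li et al. (2014) and Kong and Valiant (2017). Kong and Valiant (2018) combine it with polynomial approximation of the inverse, with an error of order $e^{-k/\sqrt\kappa}$ at degree $k$. Lower bounds from spectra with matching moments appear in Kong and Valiant (2018) and, for the trace of an inverse in the matrix–vector query model, in Chewi et al. (2023) and Dereziński et al. (2026). Those arguments make two data laws close. Closeness gives no lower bound when the number of groups is unlimited, so we need equality.

Section 2 states the results, and Sect. 3 evaluates the regret formula. Section 4 discusses what remains open. All proofs are in Sect. 5.

## 2 Limits of joint estimation

Let $X_g$ be an $n\times p$ matrix with independent rows $x_{g1}^T,\dots,x_{gn}^T$ from $N_p(0,\Sigma_g)$, and let $S_g=X_g^TX_g$. The groups are independent. Throughout, $1\le n<p$ and $G\ge2p+2$. For $\kappa>1$, let $\Theta_\kappa=\{\Sigma:I\le\Sigma\le\kappa I\}$.

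This covers groups of $n+1$ observations with unknown means, by passing to orthonormal contrasts. The sample means do not affect our lower bounds. Indeed, giving the $g$th mean the prior $N_p(0,\kappa I-\Sigma_g/(n+1))$ makes the sample mean independent of $(\Sigma_g,X_g)$.

The Stein and quadratic losses are

$$L_1(\widehat\Sigma,\Sigma)=\operatorname{tr}(\widehat\Sigma\Sigma^{-1})-\log\det(\widehat\Sigma\Sigma^{-1})-p,\qquad L_2(\widehat\Sigma,\Sigma)=\operatorname{tr}(\widehat\Sigma\Sigma^{-1}-I)^2.$$

Given $\boldsymbol\Sigma=(\Sigma_1,\dots,\Sigma_G)$, let $\alpha_j^*$ minimize the average risk $G^{-1}\sum_gEL_j(\widehat\Sigma_g,\Sigma_g)$ of (1).

A prior $U$ is *invariant* if it is preserved by $\Sigma\mapsto O^T\Sigma O$ for every orthogonal $O$. We write $P_U$ for the law of $X_1$ when $\Sigma_1\sim U$, and $F_\Sigma$ for the empirical distribution of the eigenvalues of $\Sigma$. If $P_{U_0}=P_{U_1}$, no number of independent groups can distinguish $U_0$ from $U_1$.

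### 2.1 Priors with the same data law

**Theorem 1** *Fix $n$, $\kappa$ and probability measures $\mu_0,\mu_1$ on $[1,\kappa]$. The following are equivalent.*

(a) *$\mu_0$ and $\mu_1$ have the same moments of orders $1,\dots,n$.*

(b) *For each $p>n$ there are invariant priors $U_0,U_1$ on $\Theta_\kappa$ with $P_{U_0}=P_{U_1}$, such that $F_\Sigma\to\mu_i$ weakly in $U_i$-probability as $p\to\infty$, for $i=0,1$.*

**Theorem 2** *Fix $n$, $j\in\{1,2\}$ and $\eta>0$. For every sufficiently large $p$ there are invariant priors $U_0,U_1$, supported on a compact set of positive definite matrices that depends on $p$, such that $P_{U_0}=P_{U_1}$ and the following holds. If the $\Sigma_g$ are drawn independently from the prior, then almost surely, for all large $G$,*

$$\alpha_j^*<\eta\ \text{ under }U_0,\qquad \alpha_j^*>1-\eta\ \text{ under }U_1.$$

These theorems are proved in Sects. 5.1 and 5.2. By Theorem 2, the data cannot even decide between almost complete pooling and almost none. So no choice of estimator extends Theorems 5 and 10 of Hu et al. (2021) to fixed $n$ and large $p$.

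The mechanism can be seen at $n=1$, $p=4$. After a uniform random rotation, the spectrum $(1,1,3,3)$ gives the same data law as an equal mixture of $(1,1,2,2)$ and $(2,2,3,3)$. This case is a classical relation between Dirichlet averages (see Carlson 1977). In general, deleting two copies of an eigenvalue $t$ multiplies the Laplace transform of $X_1X_1^T$ by a polynomial of degree at most $n$ in $t$. The effect of a random deletion therefore depends on only $n$ moments of $t$.

### 2.2 Minimax regret under the Stein loss function

Let $R(\widehat{\boldsymbol\Sigma},\boldsymbol\Sigma)=G^{-1}\sum_gEL_1(\widehat\Sigma_g,\Sigma_g)$. Let $R^*(\boldsymbol\Sigma)$ be its infimum over the estimators $aS_g/n+b\widehat\Sigma_{\rm pool}$ with constants $a\ge0$, $b>0$. The minimax regret per dimension is

$$\rho=\frac1p\,\inf_{\widehat{\boldsymbol\Sigma}}\ \sup_{\boldsymbol\Sigma\in\Theta_\kappa^G}\big\{R(\widehat{\boldsymbol\Sigma},\boldsymbol\Sigma)-R^*(\boldsymbol\Sigma)\big\}.$$

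The infimum is over all estimators, which may use $\kappa$ and the data of every group. Define $\rho^\circ$ in the same way, with $R^*$ replaced by the risk $R^\circ$ of (1) at $\alpha_1^*$. Then $\rho^\circ\le\rho$.

**Theorem 3** *Let $p\to\infty$, and let $n$ and $\kappa$ depend on $p$, with $n\log p=o(p)$.*

(a) *If $\kappa=O(n^2)$, then both $\liminf_{G\to\infty}\rho$ and $\limsup_{G\to\infty}\rho$ equal $\psi(r_n(\kappa))+o(1)$. Moreover, $\liminf_{G\to\infty}\rho^\circ\ge\psi(r_n(\kappa))-1-o(1)$.*

(b) *If $\kappa/n^2\to\infty$, then $\liminf_{G\to\infty}\rho^\circ\to\infty$.*

The proof is in Sect. 5.3. In this regime, and for $\kappa\ge2$, the limiting value of $\rho$ tends to zero if and only if $n/\sqrt\kappa\to\infty$. If $n\to\infty$ and $n/\sqrt\kappa\to\tau\in(0,\infty)$, it tends to $\psi(\coth^2\tau)$. An explicit data-driven multiple of $\widehat\Sigma_{\rm pool}$ attains the bound in (a).

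The next result shows how many groups are needed to reach this limit.

**Theorem 4** *Fix $n$, $\kappa$ and $k\in\{1,\dots,n\}$. Let $p\to\infty$ and $G/p\to\infty$.*

(a) *If $G/p^{k-2}\to\infty$, then $\limsup\rho\le\psi(r_k(\kappa))$.*

(b) *If $k=n$ or $G/p^{k-1}\to0$, then $\liminf\rho\ge\psi(r_k(\kappa))$.*

*In particular, if $\log G/\log p$ tends to a non-integer $\gamma\in(1,\infty)$, then $\rho\to\psi(r_k(\kappa))$ with $k=\min\{n,\lfloor\gamma\rfloor+2\}$.*

Thus each further factor of $p$ in the number of groups reveals one more spectral moment, up to the $n$th. After that, more groups do not reduce the limiting regret.

Finally, we find how accurately the parameter in (1) can be estimated. Let

$$\Delta=\inf_{\widehat\alpha}\ \sup_{\boldsymbol\Sigma\in\Theta_\kappa^G}E\left|\log\frac{1-\widehat\alpha}{1-\alpha_1^*}\right|,$$

where $\widehat\alpha$ ranges over all estimators with values in $[0,1)$.

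**Theorem 5** *Let $n,p\to\infty$ with $n\log p=o(p)$ and $n/\sqrt\kappa\to\tau\in(0,\infty)$. Then $\liminf_{G\to\infty}\Delta$ and $\limsup_{G\to\infty}\Delta$ both tend to $\log\coth\tau$.*

Theorems 4 and 5 are proved in Sects. 5.4 and 5.5.

## 3 Numerical values

Table 1 evaluates formula (2). It involves no simulation.

**Table 1** The limiting regret per dimension $\psi(r_k(\kappa))$

| | $k=3$ | $k=5$ | $k=10$ | $k=20$ | $k=50$ | $k=100$ |
|---|---|---|---|---|---|---|
| $\kappa=10^2$ | 0.44 | 0.19 | 0.02 | 0.00 | 0.00 | 0.00 |
| $\kappa=10^4$ | 3.59 | 2.92 | 1.98 | 1.10 | 0.28 | 0.04 |

For example, take $n=10$, $\kappa=10^4$ and $p\to\infty$. The worst-case excess risk of the best estimator is about $3.59p$ when $p\ll G\ll p^2$, and about $2.92p$ when $p^3\ll G\ll p^4$. It stays at about $1.98p$ for all $G\gg p^8$.

## 4 Conclusion

For Gaussian groups with $n\log p=o(p)$, whether oracle shrinkage can be learned under the Stein loss depends on the size of $n$ relative to $\sqrt\kappa$. The obstacle is exact non-identifiability, so it applies to every estimator and to arbitrarily many groups.

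Three questions are not settled here. The theorems do not cover group sizes from order $p/\log p$ up to $p+3$. The regret $\rho^\circ$ is located only within an additive constant 1. For the quadratic loss we have the example in Theorem 2 but no formula for the regret.

## 5 Proofs

We begin with some notation and seven lemmas. Let

$$\overline\Sigma=\frac1G\sum_g\Sigma_g,\qquad K=\frac1{pG}\sum_g\operatorname{tr}(\overline\Sigma\Sigma_g^{-1}),\qquad D=\frac1G\sum_g\log\det\Sigma_g-\log\det\overline\Sigma.$$

Expanding the product gives

$$K-1=\frac1{pG}\sum_g\operatorname{tr}\big\{\overline\Sigma^{-1}(\Sigma_g-\overline\Sigma)\Sigma_g^{-1}(\Sigma_g-\overline\Sigma)\big\}. \tag{3}$$

Hence $K\ge1$. On $\Theta_\kappa^G$ we also have $K\le\kappa$.

Put $Y_{g0}=I$ and $Y_{gj}=(x_{g1}x_{g1}^T)\cdots(x_{gj}x_{gj}^T)$ for $1\le j\le n$. By independence,

$$E(Y_{gj}\mid\Sigma_g)=\Sigma_g^j. \tag{4}$$

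Given the eigenvalues $\lambda_1,\dots,\lambda_p$ of $\Sigma_1$, the Gram matrix $W=X_1X_1^T$ satisfies

$$W\overset d=\sum_{j=1}^p\lambda_jz_jz_j^T,\qquad Ee^{-\operatorname{tr}(\Xi W)}=\prod_{j=1}^p\det(I_n+2\lambda_j\Xi)^{-1/2}\quad(\Xi\ge0), \tag{5}$$

where the $z_j$ are independent $N_n(0,I)$ vectors. Under an invariant prior, $X_1$ has the law of $W^{1/2}$ times an independent uniform $n\times p$ matrix with orthonormal rows. So for invariant priors, the total variation distance between the laws of the data equals that between the laws of the Gram matrices.

**Lemma 1** *Let $\mu_0,\mu_1$ be finitely supported probability measures on $(0,\infty)$ with the same moments of orders $1,\dots,n$. Let $\mathcal T$ be the union of their supports. Suppose that $\sigma_t:=\mu_0\{t\}+\mu_1\{t\}\ge\omega>0$ for all $t\in\mathcal T$, and that*

$$\epsilon:=\Big(\frac{500\log p}{\omega p}\Big)^{1/2}\le\frac12.$$

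*Then there are invariant priors $U_0,U_1$ on matrices with eigenvalues in $\mathcal T$ such that $P_{U_0}=P_{U_1}$ and*

$$U_i\big(|F_\Sigma\{t\}-\mu_i\{t\}|\le\epsilon\sigma_t\text{ for all }t\in\mathcal T\big)\ge1-p^{-4},\qquad i=0,1.$$

*Proof* The assumptions give $\epsilon p\sigma_t\ge12$, $|\mathcal T|\le2/\omega\le p/2$ and $p\ge4$. Let $N=\lfloor(1-\epsilon)p/2\rfloor$. Choose integers $d_t$ with $|d_t-(p/2+N)\sigma_t|<1$ and $\sum_td_t=p+2N$. Then

$$d_t/2\ \ge\ N\sigma_t+\epsilon p\sigma_t/4-1/2\ \ge\ N\sigma_t+\epsilon p\sigma_t/8+1. \tag{6}$$

We will start from $d_t$ copies of each $t$ and delete $N$ pairs of equal eigenvalues. The difficulty is to keep the data laws exactly equal without ever deleting more copies than there are.

Introduce variables $y_t$, $t\in\mathcal T$, and let $A_i(y)=\sum_t\mu_i\{t\}y_t$. Consider a product of at most $N$ factors, each equal to $A_0$ or $A_1$. It is the generating function of a random vector $M=(M_t)$, in which $M_t$ is a sum of independent Bernoulli variables with $EM_t\le N\sigma_t\le p\sigma_t/2$. Bernstein's inequality gives

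$$P\big(|M_t-EM_t|>\epsilon p\sigma_t/8\text{ for some }t\big)\le2|\mathcal T|e^{-\epsilon^2p\omega/70}\le p^{-6}.$$

Square brackets around such a product will mean that the monomials $y^M=\prod_ty_t^{M_t}$ in this exceptional event are deleted. By (6), every remaining monomial has $2(M_t+1)\le d_t$ for all $t$. Define

$$Q=\sum_{j=0}^{N-1}\big[A_1^jA_0^{N-1-j}\big],\qquad \mathcal E=(A_1-A_0)Q-[A_1^N]+[A_0^N].$$

Without the brackets, $\mathcal E$ would be zero. So the absolute values of its coefficients sum to at most $(2N+2)p^{-6}\le2p^{-5}$. Split $\mathcal E=\mathcal E^+-\mathcal E^-$ according to the signs of its coefficients, and put

$$B_0=[A_1^N]+\mathcal E^+,\qquad B_1=[A_0^N]+\mathcal E^-.$$

Both polynomials are homogeneous of degree $N$ and have nonnegative coefficients. They contain only monomials with $2M_t\le d_t$ for all $t$, and

$$B_0-B_1=(A_1-A_0)Q. \tag{7}$$

Setting every $y_t=1$ gives $B_0(\mathbf 1)=B_1(\mathbf 1)\ge1/2$.

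To define $U_i$, draw $M$ with generating function $B_i/B_i(\mathbf 1)$. Give each eigenvalue $t$ the multiplicity $d_t-2M_t$, and conjugate by an independent uniform orthogonal matrix. The multiplicities are nonnegative and sum to $p$.

Fix $\Xi\ge0$ and set $y_t=\det(I_n+2t\Xi)$. By (5), under $U_i$,

$$Ee^{-\operatorname{tr}(\Xi W)}=\frac{B_i(y)}{B_i(\mathbf 1)}\prod_ty_t^{-d_t/2}.$$

Since $y_t$ is a polynomial of degree at most $n$ in $t$, we have $A_0(y)=A_1(y)$. By (7), the two Laplace transforms agree. Hence $P_{U_0}=P_{U_1}$.

With $U_i$-probability at least $1-4p^{-5}\ge1-p^{-4}$, the monomial $y^M$ occurs in $[A_{1-i}^N]$. In that case $|M_t-N\mu_{1-i}\{t\}|\le\epsilon p\sigma_t/8$ for all $t$. Note that

$$(p/2+N)\sigma_t-2N\mu_{1-i}\{t\}=p\mu_i\{t\}+(p/2-N)\big(\mu_{1-i}\{t\}-\mu_i\{t\}\big).$$

It follows that

$$\big|d_t-2M_t-p\mu_i\{t\}\big|\le1+\epsilon p\sigma_t/4+(\epsilon p/2+1)\sigma_t\le\tfrac34\epsilon p\sigma_t+3\le\epsilon p\sigma_t.\qquad\square$$

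The next lemma records classical facts of Chebyshev approximation.

**Lemma 2** *Let $k\ge1$ and $r=r_k(\kappa)$.*

(a) *There is a polynomial $q$ of degree at most $k$ with $1/r\le tq(t)\le1$ on $[1,\kappa]$.*

(b) *There are finitely supported probability measures $\mu_0,\mu_1$ on $[1,\kappa]$ with the same moments of orders $1,\dots,k$, with mean $(\kappa+1)/2$, and with every atom of mass at least $1/(k+1)$. The numbers $h_i=\int t^{-1}d\mu_i$ equal $h_0=(r\kappa)^{-1/2}$ and $h_1=rh_0$.*

*Proof* Put $m=k+1$ and $\theta=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, so that $\sqrt r=(1+\theta^m)/(1-\theta^m)$.

For (a), let $T_m$ be the Chebyshev polynomial, and define $q_0$ by

$$1-tq_0(t)=T_m\Big(\frac{\kappa+1-2t}{\kappa-1}\Big)\Big/T_m\Big(\frac{\kappa+1}{\kappa-1}\Big).$$

On $[1,\kappa]$ the right side is at most $\zeta=2\theta^m/(1+\theta^{2m})$ in absolute value. Since $(1+\zeta)/(1-\zeta)=r$, we may take $q=q_0/(1+\zeta)$.

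For (b), let $t(\varphi)=\{\kappa+1-(\kappa-1)\cos\varphi\}/2$, and let $J$ be uniform on $\{0,\dots,m-1\}$. Let $\mu_1$ and $\mu_0$ be the laws of $t(\varphi)$ for $\varphi=2J\pi/m$ and $\varphi=(2J+1)\pi/m$, respectively. In both cases $E\cos l\varphi=0$ unless $m$ divides $l$, which proves the claims about moments. For $l=jm$, the expectations are $1$ and $(-1)^j$, respectively. The values of $h_i$ now follow from the Poisson kernel expansion $\sqrt\kappa/t(\varphi)=1+2\sum_{l\ge1}\theta^l\cos l\varphi$. $\square$

**Lemma 3** (a) *Let the $\Sigma_g\in\Theta_\kappa$ be fixed, or random and independent. With $\Gamma=E\widehat\Sigma_{\rm pool}$ and $\delta=(6\kappa^3p/G)^{1/2}$,*

$$E\big|\log\det\widehat\Sigma_{\rm pool}-\log\det\Gamma\big|\le p\delta.$$

(b) *For every $\boldsymbol\Sigma\in\Theta_\kappa^G$, we have $R^*(\boldsymbol\Sigma)\ge D+p\log K-n\log\kappa-1$.*

*Proof* (a) Let $l_1,\dots,l_p$ be the eigenvalues of $\Gamma^{-1/2}\widehat\Sigma_{\rm pool}\Gamma^{-1/2}$. Since $\Gamma\ge I$ and the groups are independent,

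$$E\sum_j(l_j-1)^2\le G^{-2}\sum_gE\operatorname{tr}(S_g/n)^2\le G^{-1}\max_gE|x_{g1}|^4\le3\kappa^2p^2/G.$$

Stack the $X_g$ into one $nG\times p$ matrix. Because $\Sigma_g\ge I$, it is distributed as a standard Gaussian matrix plus an independent matrix. The squared distance from one column to the span of the others is therefore conditionally noncentral chi-square with $nG-p+1$ degrees of freedom. Its reciprocal is a diagonal entry of $(nG\widehat\Sigma_{\rm pool})^{-1}$ and has mean at most $1/(nG-p-1)$. Thus $E\sum_jl_j^{-1}\le\kappa E\operatorname{tr}\widehat\Sigma_{\rm pool}^{-1}\le2\kappa p$. Now use $|\log l|\le|l-1|/\sqrt l$ and the Cauchy–Schwarz inequality.

(b) Let $\widehat\Sigma_g=aS_g/n+b\widehat\Sigma_{\rm pool}$. Then $E(\widehat\Sigma_g\mid X_g)\le b\overline\Sigma+(a+b/G)S_g/n$. By Jensen's inequality,

$$E\log\det\widehat\Sigma_g\le\log\det\overline\Sigma+(p-n)\log b+E\log\det\Big(bI_n+\frac{a+b/G}{n}X_g\overline\Sigma^{-1}X_g^T\Big).$$

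The average over $g$ of $E(X_g\overline\Sigma^{-1}X_g^T)$ is $pI_n$. By Jensen's inequality again and $\log t\le t-1$, the average of the last term is at most $nb+ap+bp/G-n$. The trace term of the risk is $ap+bpK$. So the risk is at least

$$D+b(pK-n-p/G)-(p-n)(1+\log b)\ \ge\ D+(p-n)\log\frac{pK-n-p/G}{p-n}.$$

Since $pK-n-p/G\ge K(p-n-1/2)$, this is at least $D+(p-n)\log K-1$. Finally, $K\le\kappa$. $\square$

**Lemma 4** *For all positive definite $\Sigma_1,\dots,\Sigma_G$,*

$$1-\sqrt{n/p}\ \le\ (1-\alpha_1^*)\max\{1,K-1\}\ \le\ 1.$$

*Proof* The Stein risk $R_1(\alpha)$ of (1) is finite, continuous and strictly convex on $[0,1)$, and infinite at 1. For $0<\alpha<1$, we have $S_g/n-\widehat\Sigma_{\rm pool}=(S_g/n-\widehat\Sigma_g)/(1-\alpha)$. Also $0\le\operatorname{tr}(\widehat\Sigma_g^{-1}S_g/n)\le n/\alpha$, because $\widehat\Sigma_g\ge\alpha S_g/n$ and $S_g$ has rank $n$. These bounds justify differentiating under the expectation, and give

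$$\frac{R_1'(\alpha)}p=\frac{1-e(\alpha)}{1-\alpha}-(K-1),\qquad 0\le e(\alpha)\le\frac n{p\alpha}.$$

If $\alpha_1^*=0$, then $R_1'\ge0$ on $(0,1)$, so $K-1\le1$. Otherwise $(1-\alpha_1^*)(K-1)=1-e(\alpha_1^*)$. In both cases the upper bound follows. The lower bound is immediate if $\alpha_1^*\le\sqrt{n/p}$. If not, it follows from $e(\alpha_1^*)\le\sqrt{n/p}$. $\square$

**Lemma 5** *For $1\le k\le n$ there is a constant $C$, depending only on $k$ and $\kappa$, such that*

$$\rho\le\psi(r_k(\kappa))+\frac{n\log\kappa+1}p+C\Big(\frac{p^{\max\{k-2,1\}}}G\Big)^{1/2}.$$

*Proof* Let $r=r_k(\kappa)$ and $c=\log r/(r-1)$. Let $q(t)=\sum_jq_jt^j$ be as in Lemma 2(a), and put

$$\widetilde K=\frac1{pG}\sum_g\operatorname{tr}\{\overline\Sigma q(\Sigma_g)\},\qquad Q_g=\sum_{j=0}^kq_jY_{gj},\qquad \check K=\frac1{pG^2}\sum_{g\ne g'}x_{g'1}^TQ_gx_{g'1}.$$

Then $K/r\le\widetilde K\le K$, and $|E\check K-\widetilde K|\le1/G$ by (4). Let $\widehat K$ be the point of $[1/r,\kappa]$ nearest to $\check K$. We use the estimator

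$$\widehat\Sigma_g=(c/\widehat K)\,\widehat\Sigma_{\rm pool}.$$

We first bound the variance of $\check K$. If $u,v$ are two different rows of the data and $A\in\Theta_\kappa$, then every fixed $L^s$ norm of $u^TAv$ is $O(\sqrt p)$. For $j\ge2$, $\operatorname{tr}(\Sigma_{g'}Y_{gj})$ is a product of $j$ such forms. For $j\ge1$, $x_{g'1}^TY_{gj}x_{g'1}$ is a product of $j+1$ of them. For the smaller values of $j$ these quantities have second moment $O(p^2)$, and so does $x_{g'1}^Tq(\Sigma_g)x_{g'1}$.

By Hölder's inequality, each summand of $\check K$ thus has second moment at most $v_2=Cp^{k+1}$. Its conditional expectation given either one of its two groups has second moment at most $v_1=Cp^{\max\{k,2\}}$. Two summands are independent if they share no group. Their covariance is at most $v_1$ if they share one group, and at most $v_2$ if they share both. Since $G\ge p$,

$$E(\widehat K-\widetilde K)^2\le\frac1{G^2}+\frac{4G^3v_1+2G^2v_2}{p^2G^4}\le\frac{Cp^{\max\{k-2,0\}}}G. \tag{8}$$

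Let $b=c/\widetilde K$. Both $\widehat K$ and $\widetilde K$ lie in $[1/r,\kappa]$, and $E(\operatorname{tr}\widehat\Sigma_{\rm pool}/p)^2\le3\kappa^2$. So replacing $c/\widehat K$ by $b$ changes the risk per dimension by at most a constant times the square root of (8). By Lemma 3, the regret per dimension of $b\widehat\Sigma_{\rm pool}$ is at most

$$bK-\log(bK)-1+\delta+(n\log\kappa+1)/p.$$

Here $bK\in[c,cr]$. The convex function $t-\log t-1$ equals $\psi(r)$ at both ends of this interval, which completes the proof. $\square$

**Lemma 6** *Consider a sequence of problems with $n\log(e\kappa)=o(p)$ and $\kappa^3p=o(G)$. Let $U_0,U_1$ be invariant priors on $\Theta_\kappa$. Let $1/\kappa\le h_0<h_1\le1$, with $r=h_1/h_0$ bounded. Suppose that*

(i) *the total variation distance between $P_{U_0}^{\otimes G}$ and $P_{U_1}^{\otimes G}$ is $o(1/\log(e\kappa))$, and*

(ii) *for some $\epsilon'\to0$ and $i=0,1$, we have $U_i\big(|\operatorname{tr}\Sigma^{-1}/(ph_i)-1|>\epsilon'\big)=o(1/\kappa)$.*

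*Then $\rho\ge\psi(r)-o(1)$ and $\rho^\circ\ge\psi(r)-1-o(1)$.*

*Proof* Let $c=\log r/(r-1)$, and define $w\in(0,1)$ by $1+w(r-1)=1/c$. Draw $H\in\{0,1\}$ with $P(H=1)=w$, and then draw the $\Sigma_g$ independently from $U_H$. Put $\bar h=Eh_H$ and $\ell=E\log\det\Sigma_1$. The choice of $w$ gives

$$\log\bar h-E\log h_H=-\log c-w\log r=\psi(r). \tag{9}$$

*The oracles.* Under $U_i$, invariance gives $E\Sigma=s_iI$ and $E\Sigma^{-1}=h_i'I$ for some scalars $s_i,h_i'$. We have $s_ih_i'\ge1$ by Jensen's inequality, and $h_i'=h_i(1+o(1))$ by (ii). Take $b=1/(s_ih_i')\le1$. Then

$$E(K\mid H=i)=\frac1G+\Big(1-\frac1G\Big)s_ih_i'\le\frac1b.$$

By Lemma 3(a), the expected risk of $b\widehat\Sigma_{\rm pool}$ given $H=i$ is at most $E(\log\det\Sigma_1\mid H=i)+p\log h_i'+p\delta$. Adding $(1-b)S_g/n$ gives an estimator of the form (1), and raises the risk by at most $p$. Hence

$$ER^*\le\ell+pE\log h_H+o(p),\qquad ER^\circ\le\ell+pE\log h_H+p+o(p). \tag{10}$$

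*An arbitrary estimator.* Fix $g$. Let $\mathcal X$ denote all the data, and let $\Omega=E(\Sigma_g^{-1}\mid\mathcal X)$. The posterior expected loss is minimized at $\Omega^{-1}$, so every estimator satisfies

$$EL_1(\widehat\Sigma_g,\Sigma_g)\ge\ell+E\log\det\Omega. \tag{11}$$

Let $\Pi$ be the projection onto the row space of $X_g$, and let $V=\operatorname{tr}\{(I-\Pi)\Sigma_g^{-1}\}/(p-n)$. The posterior law of $\Sigma_g$ is invariant under orthogonal maps that fix the row space pointwise. So the block of $\Omega$ on the orthogonal complement is $E(V\mid\mathcal X)I_{p-n}$. Since $\Omega\ge I/\kappa$, the Schur complement of this block is at least $I_n/\kappa$. Therefore

$$\log\det\Omega\ge(p-n)\log E(V\mid\mathcal X)-n\log\kappa. \tag{12}$$

We next show that

$$E\{\operatorname{tr}(\Pi\Sigma_g^{-1})\mid\Sigma_g\}\le\frac np\operatorname{tr}\Sigma_g^{-1}. \tag{13}$$

Work in an eigenbasis of $\Sigma_g$, with the notation of (5). Then $\Pi_{jj}=u_j/(1+u_j)$, where $u_j=\lambda_jz_j^T(\sum_{l\ne j}\lambda_lz_lz_l^T)^{-1}z_j$. This increases in $\lambda_j$ and decreases in every other eigenvalue. Exchanging $\lambda_j$ and $\lambda_l$ shows that $E\Pi_{jj}\ge E\Pi_{ll}$ whenever $\lambda_j\ge\lambda_l$. Since $\sum_j\Pi_{jj}=n$, Chebyshev's sum inequality gives (13).

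Let $\eta=\{n\log(e\kappa)/p\}^{1/2}$ and $\beta=(1-\eta)(1-\epsilon')$, so that $\beta\to1$. By (ii), (13) and Markov's inequality, the event $\mathcal B=\{V<\beta h_H\}$ satisfies

$$P(\mathcal B)\le o(1/\kappa)+n/(p\eta)=o\big(1/\log(e\kappa)\big).$$

Let $\pi=P(H=1\mid\mathcal X)$. Then $E|\pi-w|$ is at most the distance in (i). Since $V\ge\beta h_H(1-1_{\mathcal B})$, the variable $Z=E(V\mid\mathcal X)/(\beta\bar h)$ satisfies

$$Z\ge1-r|\pi-w|-rP(\mathcal B\mid\mathcal X).$$

Also $Z\ge1/\kappa$, so concavity of the logarithm gives $\log Z\ge-(1-Z)_+\log(e\kappa)$. It follows that $E\log Z\ge-o(1)$.

By (11), (12) and $\bar h\le1$, every estimator has expected average risk at least $\ell+p\log\bar h-o(p)$. Subtract (10) and use (9). The worst-case regret is at least the expected regret, so both claims follow. $\square$

**Lemma 7** *Fix $n$, $\kappa$ and $k\ge2$. Let $\mu_0,\mu_1$ be fixed probability measures on $[1,\kappa]$ with the same moments of orders $1,\dots,k$. Let $U_i$ be the invariant prior whose eigenvalues are independent draws from $\mu_i$. Then the total variation distance between $P_{U_0}^{\otimes G}$ and $P_{U_1}^{\otimes G}$ is $O\{(G/p^{k-1})^{1/2}\}$ as $p\to\infty$.*

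*Proof* We use the local Edgeworth expansion (Bhattacharya and Ranga Rao 1976, Theorem 19.2). Consider independent copies of a random vector in $\mathbb R^\nu$ with finite moments of all orders and a nonsingular covariance matrix. Suppose that some power of the modulus of its characteristic function is integrable. Then the standardized sum of $p$ copies has a density $f$ for large $p$, and for every integer $s\ge3$,

$$\sup_v\,(1+|v|^s)\Big|f(v)-\phi(v)\Big\{1+\sum_{j=1}^{s-2}p^{-j/2}P_j(v)\Big\}\Big|=o(p^{-(s-2)/2}). \tag{14}$$

Here $\phi$ is the standard normal density, and the polynomial $P_j$ is determined by the moments of order at most $j+2$.

By (5), $W$ is a sum of $p$ independent copies of $\lambda zz^T$, which we view as a vector of dimension $\nu=n(n+1)/2$. For symmetric $\Xi$, the variance of $\lambda z^T\Xi z$ is at least $2\operatorname{tr}\Xi^2$. The characteristic function at $\Xi$ has modulus at most $(1+4\operatorname{tr}\Xi^2)^{-1/4}$. So (14) applies under both priors. The moments of $\lambda zz^T$ agree up to order $k$. Hence the two standardized densities $f_0,f_1$ use the same standardization and have the same $P_j$ for $j\le k-2$.

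Take $s=5k+2+\nu$ and $\mathcal A=\{v:|v|^2\le4k\log p\}$. On $\mathcal A$ we have $\phi\ge(2\pi)^{-\nu/2}p^{-2k}$, so the remainder in (14) is $O(p^{-k/2}\phi)$ there. For large $p$, on $\mathcal A$,

$$f_0\ge\phi/2,\qquad |f_0-f_1|\le Cp^{-(k-1)/2}(1+|v|)^C\phi.$$

Outside $\mathcal A$ we have $\phi(v)\le p^{-k}e^{-|v|^2/4}$. Since $s>\nu$, (14) gives $\int_{\mathcal A^c}f_i=O(p^{-k})$. Thus

$$\int\big(\sqrt{f_0}-\sqrt{f_1}\big)^2\le\int_{\mathcal A}\frac{(f_0-f_1)^2}{f_0}+\int_{\mathcal A^c}(f_0+f_1)=O(p^{1-k}).$$

The squared total variation distance between the $G$-fold products is at most $G$ times this quantity. $\square$

### 5.1 Proof of Theorem 1

Assume (b). For $j\le n$, (4) shows that $E\int t^jdF_\Sigma=E\operatorname{tr}Y_{1j}/p$ is the same under both priors. Letting $p\to\infty$ gives (a), by bounded convergence.

Assume (a). Split $[1,\kappa]$ into $L$ intervals of equal length. By Carathéodory's theorem, the restriction of $\mu_i$ to each interval can be replaced by a finitely supported measure on its closure with the same moments of orders $0,\dots,n$. The resulting measures $\mu_0^{(L)},\mu_1^{(L)}$ have equal moments up to order $n$, and converge weakly to $\mu_0,\mu_1$ as $L\to\infty$. For each fixed $L$, Lemma 1 applies for all large $p$, with $\epsilon\to0$. Letting $L$ grow slowly enough with $p$ gives (b). For the finitely many remaining $p$, take both priors to be the point mass at $I$. $\square$

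### 5.2 Proof of Theorem 2

Fix $1\le t_1<\dots<t_{n+1}\le3/2$, and let $t_0\in(0,1/2]$ be chosen below. Put $v_l=1/\prod_{m\ne l}|t_l-t_m|$ for $l=0,\dots,n+1$. Divided differences of order $n+1$ vanish on polynomials $f$ of degree at most $n$, so $\sum_l(-1)^lv_lf(t_l)=0$ for all such $f$.

Let $\mu_1$ and $\mu_0$ have masses proportional to $v_l$ at the points $t_l$ with even and odd $l$, respectively. Their first $n$ moments agree. All their atoms have mass at least some $\omega>0$ that does not depend on $t_0$.

Take $U_0,U_1$ and $\epsilon$ from Lemma 1. Note that $\epsilon\to0$ and that $\epsilon$ does not depend on $t_0$. For large $p$,

$$EF_\Sigma\{t_0\}\le2\epsilon\ \text{ under }U_0,\qquad EF_\Sigma\{t_0\}\ge\omega/2\ \text{ under }U_1.$$

Since the data laws agree, both priors have the same mean $sI$. The first inequality gives $1/2\le s\le3/2$.

*Stein loss.* Take $t_0=\sqrt\epsilon$. As $G\to\infty$, $K\to sE\operatorname{tr}\Sigma^{-1}/p$ almost surely. Under $U_0$ this limit is at most $\frac32(1+2\sqrt\epsilon)<2$ for large $p$. Lemma 4 then gives $\alpha_1^*\le\sqrt{n/p}$ for all large $G$. Under $U_1$ the limit is at least $\omega/(4\sqrt\epsilon)$, which tends to infinity with $p$. Lemma 4 gives $1-\alpha_1^*\le1/(K-1)$, and the claim follows.

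*Quadratic loss.* Hu et al. (2021, Theorem 6 and Sect. 5.6) show that $1-\alpha_2^*=(G-1)(p^2+p)/(nGa_1)$, where

$$a_1=\frac1G\sum_g\operatorname{tr}(I-\overline\Sigma\Sigma_g^{-1})^2+\frac{(G-1)^2(p^2+p)}{nG^2}+\frac1{nG^3}\sum_{g\ne g'}\Big[\operatorname{tr}(\Sigma_{g'}\Sigma_g^{-1})^2+\{\operatorname{tr}(\Sigma_{g'}\Sigma_g^{-1})\}^2\Big].$$

Their calculation uses only the first two moments of the $S_g$, so it is valid for every $n\ge1$. For our compactly supported priors it gives, almost surely as $G\to\infty$,

$$\alpha_2^*\to\frac{\chi}{\chi+(p^2+p)/n},\qquad \chi=E\operatorname{tr}(I-s\Sigma^{-1})^2.$$

Take $t_0^2=\sqrt\epsilon/p$. Under $U_0$ we have $\chi\le p+2\epsilon ps^2/t_0^2=o(p^2)$. Under $U_1$ we have $\chi\ge(\omega p/2)(s/t_0-1)^2$, so $\chi/p^2\to\infty$. The claim follows. $\square$

### 5.3 Proof of Theorem 3

(a) The assumptions give $\kappa=O(p^2)$ and $n\log(e\kappa)=o(p)$. They also show that $r=r_n(\kappa)\le\coth^2\{(n+1)/\sqrt\kappa\}$ is bounded. The upper bound follows from Lemma 5 with $k=n$, on letting $G\to\infty$.

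For the lower bounds, take $\mu_0,\mu_1$ from Lemma 2(b) with $k=n$. Apply Lemma 1 with $\omega=1/(n+1)$, so that $\epsilon\to0$. The resulting priors have the same data law, so condition (i) of Lemma 6 holds for every $G$. With $U_i$-probability at least $1-p^{-4}$,

$$|\operatorname{tr}\Sigma^{-1}/p-h_i|\le\epsilon(h_0+h_1)\le\epsilon(1+r)h_i.$$

Since $\kappa p^{-4}\to0$, condition (ii) holds too. Lemma 6 therefore applies along every sequence $G=G_p$ with $G_p\ge\kappa^3p^2$. This proves the stated bounds on both lower limits.

(b) The regret $\rho^\circ$ is nondecreasing in $\kappa$. For any fixed $L\ge1$, we eventually have $\kappa\ge\kappa':=L(n+1)^2$. Also $r_n(\kappa')\ge\coth^2(2/\sqrt L)$, because $\operatorname{artanh}x\le2x$ for $0\le x\le1/2$. Apply (a) with $\kappa'$, let $L\to\infty$, and use $\psi(r)\to\infty$ as $r\to\infty$. $\square$

### 5.4 Proof of Theorem 4

Part (a) follows from Lemma 5.

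For (b) with $k=n$, apply Lemma 6 to the priors of Sect. 5.3. Since $\kappa$ is fixed, its condition on $G$ is just $G/p\to\infty$.

Suppose instead that $G/p^{k-1}\to0$, which forces $k\ge3$. Take $\mu_0,\mu_1$ from Lemma 2(b) and the corresponding priors of Lemma 7. That lemma gives condition (i) of Lemma 6, and the law of large numbers gives condition (ii). Lemma 6 now proves (b).

For the last assertion, the hypotheses of (a) and (b) both hold at $k=\min\{n,\lfloor\gamma\rfloor+2\}$. $\square$

### 5.5 Proof of Theorem 5

Let $\Lambda=\log\max\{1,K-1\}$, which lies in $[0,\log\kappa]$. By Lemma 4, $-\log(1-\alpha_1^*)=\Lambda+o(1)$ uniformly in $G$ and $\boldsymbol\Sigma$. So it suffices to find the minimax absolute error for $\Lambda$. Both $r_n(\kappa)$ and $r_{n-2}(\kappa)$ tend to $\coth^2\tau$.

*Lower bound.* Use the priors of Sect. 5.3. They have a common mean $sI$, with $s=(1+o(1))(\kappa+1)/2$ by Lemmas 1 and 2(b). Under $U_i$, as $G\to\infty$, $K$ converges almost surely to a constant $K_i=sh_i(1+o(1))$. Hence $\Lambda$ converges in mean to $\Lambda_i=\log\max\{1,K_i-1\}$.

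Since $\kappa\to\infty$ and $h_0=\{r_n(\kappa)\kappa\}^{-1/2}$, we have $K_0\to\infty$. It follows that $\Lambda_1-\Lambda_0\to2\log\coth\tau$. Every estimator has the same law under the two priors. By the triangle inequality, the lower limit in $G$ of the minimax error is at least $(\Lambda_1-\Lambda_0)/2$.

*Upper bound.* Take $q$ from Lemma 2(a) with $k=n-2$, and let $r'=r_{n-2}(\kappa)$. Replacing $\Sigma_g^{-1}$ by $q(\Sigma_g)$ in (3) gives

$$u=\frac1{pG}\sum_g\operatorname{tr}\big\{\overline\Sigma^{-1}\Sigma_g^2q(\Sigma_g)-2\Sigma_gq(\Sigma_g)+\overline\Sigma q(\Sigma_g)\big\},\qquad \frac{K-1}{r'}\le u\le K-1.$$

Thus $u$ is a function of the matrices $G^{-1}\sum_g\Sigma_g^j$, $1\le j\le n$. For fixed $n$, $p$ and $\kappa$, these matrices range over a compact set that does not depend on $G$, and the function is uniformly continuous near that set. By (4), the averages $G^{-1}\sum_gY_{gj}$ estimate them with mean squared error $O(1/G)$, uniformly in $\boldsymbol\Sigma$.

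Substitute these averages and truncate the result to $[0,\kappa]$. This gives an estimator $\widehat u$ with $\sup_{\boldsymbol\Sigma}E|\widehat u-u|\to0$ as $G\to\infty$. Set

$$\widehat\Lambda=\log\max\{1,\widehat u\}+\tfrac12\log r',\qquad \widehat\alpha=1-e^{-\widehat\Lambda}.$$

Since $\Lambda-\log r'\le\log\max\{1,u\}\le\Lambda$, the upper limit in $G$ of the worst-case error of $\widehat\Lambda$ is at most $\frac12\log r'$. This tends to $\log\coth\tau$. $\square$
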